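\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib,geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{definition}{Definition}
\def\E{\mathbb E}
\def\P{\mathbb P}
\def\F{\mathcal F}
\def\G{\mathcal G}
\def\K{\mathcal K}
\def\tO{\widetilde O}
\def\tE{\widetilde{\mathbb E}}
\def\one{\mathbf 1}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\begin{document}
\title{\Large Identifiable Factors under Missingness at Random:\\ A Sharp Threshold in High Dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Existing phase transitions for factor models with incomplete data require the missingness to be independent of the data. This paper treats data missing at random (MAR), where an unknown mechanism may depend on the observed values in an arbitrary way. We show that calibrating the sample spectrum on the observed pattern can then report any prescribed number of factors in pure noise. In contrast, the Bethe Hessian of the noise stays positive definite up to a critical value under every sequential MAR mechanism. For a Gaussian factor model with independent samples and unknown heteroscedastic noise, we use this fact to construct a polynomial-time estimator that counts the weak factors down to an explicit threshold. It requires neither imputation nor a model for the missingness. Below the same threshold no procedure can detect a factor, even if the mechanism is known and adapts to all earlier samples.
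\end{abstract}

\section{Introduction}

The number of factors is the first quantity to be estimated in a factor model. Information criteria recover it when the factors are pervasive \citep{bn}, and eigenvalue thresholds also reach weak factors \citep{ona}. For complete data with dimension proportional to the sample size, the limit is known. A factor produces an outlying sample eigenvalue exactly when it exceeds the BBP threshold \citep{bbp}, and below that threshold no test detects it consistently \citep{omh}.

For incomplete data, \citet{zzz} call a factor identifiable if it produces an outlier of the zero-filled covariance matrix, and they count such factors with a missingness-adaptive threshold (MATE). Their theory assumes missingness completely at random (MCAR), and they name more general mechanisms as an open direction. Other work on rank selection and principal components also takes the pattern to be independent of the data \citep{nad,dls,jms,zws,clyz}. So does the literature on spiked matrices with inhomogeneous noise, in which a missing entry has infinite variance. There the critical signal is governed by the norm of the inverse variance profile \citep{br,gkkz,dk}. For block profiles it is attained by a diagonally corrected matrix \citep{pkk,mkk,bcsv}, and \citet{sm} analyze non-backtracking matrices for general profiles. The corrected matrix is a dense form of the Bethe Hessian, which \citet{skz} proposed for rank estimation under uniform sampling.

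Independence is hard to defend in the motivating applications. Respondents leave a panel because of their earlier outcomes, and follow-up measurements are ordered because of a screening result. Such data are MAR. The mechanism is then ignorable for likelihood inference \citep{rubin}, but this says nothing about eigenvalues. Given the pattern, the observed noise entries need not be independent, centered or of the correct variance. To our knowledge, no sharp threshold has been established in this setting.

We obtain four results. First, MAR is not ignorable for the sample spectrum, even after conditioning on the entire pattern (Proposition~\ref{prop}). Second, it is ignorable for the Bethe Hessian, which has no spurious negative eigenvalue under any sequential MAR mechanism (Theorem~\ref{noise}). Third, for independent samples, an estimator built from this matrix consistently counts the factors above an explicit threshold without knowing the mechanism (Theorem~\ref{count}). Fourth, a factor below the threshold cannot be detected by any method (Theorem~\ref{lower}). Identifiability is thus a property of the experiment and not of a particular estimator.

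The form of the threshold is the one suggested by the work on fixed profiles. What is new is that it holds when the data choose the pattern. The proofs add one sample at a time and rest on a cancellation that makes the inverse Bethe Hessian an approximate martingale. We combine this with a barrier argument in the tradition of \citet{bss} and \citet{ct}, and with the relative entropy method of \citet{yau}.

\paragraph{Organization} Section~\ref{model} describes the model and the mechanisms. Section~\ref{method} gives the estimator and the main results, and Section~\ref{disc} discusses their scope. The Appendix contains all proofs.

\section{Model setting}\label{model}

\paragraph{Notations} We write $|\cdot|$ and $|\cdot|_p$ for the Euclidean and $\ell^p$ norms, and $\|\cdot\|$, $\|\cdot\|_F$, $\|\cdot\|_*$ for the operator, Frobenius and nuclear norms. The entrywise product is $\circ$. An event holds \emph{with overwhelming probability} (w.o.p.) if it fails with probability $O(n^{-A})$ for every $A$. We write $X=\tO(a)$ if $|X|\le n^\alpha a$ w.o.p.\ for every $\alpha>0$. Constants $c,C$ may change from line to line. They never depend on the mechanism.

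\subsection{High-dimensional factor model}
The complete samples are
\begin{equation}\label{fm}
x_j=\mu_j+\sigma\circ z_j\in\mathbb R^d,\qquad \mu_j=\frac1{\sqrt n}\sum_{k=1}^r\theta_kf_{kj}u_k,\qquad j\in[n],
\end{equation}
with strengths $\theta_1\ge\dots\ge\theta_r>0$, which may depend on $n$. The following assumption is in force throughout.

\begin{assumption}
The loadings $U=(u_1,\dots,u_r)$, the scores $f_{kj}$ and the noise vectors $z_j$ have independent $\mathcal N(0,1)$ entries. For a constant $C_0$, we have $C_0^{-1}\le d/n\le C_0$, $r\le C_0$ and $1\le\sigma_i\le C_0$.
\end{assumption}

The lower bound on $\sigma_i$ only fixes the units. With $\gamma=d/n$, factor $k$ contributes a spike of about $\gamma\theta_k^2$ to the population covariance.

\subsection{Missing data}
Let $\delta_j\in\{0,1\}^d$ indicate the observed coordinates of $x_j$, and let $\F_j$ be generated by $(\delta_l,\delta_l\circ x_l)_{l\le j}$.

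\begin{definition}
The mechanism is \emph{sequential MAR} if, given all variables in \eqref{fm} and $\delta_1,\dots,\delta_{j-1}$, the probability of $\delta_j=a$ has the form $\pi_j(a,a\circ x_j;\F_{j-1})$. It is \emph{independent MAR} if no $\pi_j$ depends on $\F_{j-1}$.
\end{definition}

Independent MAR is the usual MAR assumption for independent samples, except that $\pi_j$ may vary with $j$. It includes fixed patterns, screening and outcome-dependent attrition. Sequential MAR also includes adaptive sampling designs. We impose no smoothness or positivity on $\pi_j$.

\subsection{Identifiable factors}
Define $d\times n$ matrices $B$ and $Y$, with columns $b_j$ and $y_j$, by
\[
b_{ij}=\delta_{ij}/\sigma_i^2,\qquad y_{ij}=b_{ij}x_{ij}.
\]
Let $\beta_1\ge\beta_2\ge\cdots$ be the singular values of $B/n$. The \emph{effective strengths} and the number of \emph{identifiable factors} are
\begin{equation}
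\kappa_k=\theta_k\sqrt{\beta_1},\qquad r_*=\sharp\{k:\kappa_k>1\}.
\end{equation}

\begin{example}
Take $\sigma_i\equiv1$. For complete data, $\kappa_k>1$ is the BBP condition $\gamma\theta_k^2>\sqrt\gamma$. If entries are observed independently with probability $p$, it becomes $p\gamma\theta_k^2>\sqrt\gamma$, as in \citet{nad}. The factor $p$ is absent in \citet{zzz} because their calculation is for a diagonal population covariance. Under monotone attrition, let $p_i$ be the probability that a unit is still observed at wave $i$. Then $\beta_1^2$ is asymptotically the largest eigenvalue of $(p_{\max(i,i')}/n)_{i,i'\le d}$, however dropout depends on the unit's earlier outcomes.
\end{example}

\section{Estimating the number of factors}\label{method}

\subsection{A warm-up case: calibration on the observed pattern}
A natural way to adapt a threshold to missingness is to simulate noise, apply the observed pattern to it, and record the largest eigenvalue. This fails under MAR.

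\begin{proposition}\label{prop}
Fix $k\ge1$, and let $r=0$, $\sigma_i\equiv1$ and $d/n\to1/9$. Observe the first $k$ features always. Observe the other features of sample $j$ if and only if $\sum_{i\le k}x_{ij}^2$ exceeds the upper $1/9$ quantile of $\chi_k^2$. Let $Y^*$ be an independent standard Gaussian matrix masked by the realized pattern. Then the $k$ largest eigenvalues of $YY^\top/n$ converge in probability to a constant strictly larger than the limit of $\|Y^*Y^{*\top}/n\|$.
\end{proposition}

\subsection{A matrix for which the mechanism is ignorable}
For $t\ge0$ and $s=t^2/n$, the \emph{Bethe Hessian} is
\begin{equation}\label{H}
H(t)=\begin{pmatrix}I_d+s\diag(B\one)&-\sqrt s\,Y\\-\sqrt s\,Y^\top&I_n+s\diag(B^\top\one)\end{pmatrix}.
\end{equation}
Write $D_j=\diag(b_j)$, so that $y_j=D_j\mu_j+\zeta_j$ with $\zeta_{ij}=\delta_{ij}z_{ij}/\sigma_i$. Let $H^0(t)$ be \eqref{H} with $Y$ replaced by its noise part $Y^0=(\zeta_1,\dots,\zeta_n)$. When $r=0$, the two matrices coincide.

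\begin{theorem}\label{noise}
Consider any sequential MAR mechanism and any strengths. For $\epsilon\in(0,1/2)$ there is $c=c(\epsilon,C_0)>0$ such that, for every $t\le C_0$, w.o.p.
\[
t^2\beta_1\le1-\epsilon\quad\Longrightarrow\quad H^0(t)\succeq cI.
\]
\end{theorem}

\begin{remark}
MAR preserves the identity $\E[\zeta_j\zeta_j^\top-D_j]=0$. It does not preserve this identity after multiplication by a weight that depends on $\delta_j$, and resolvent expansions generally produce such a weight. For \eqref{H} the weight is $1+o(1)$ for every $\delta_j$; see \eqref{step}.
\end{remark}

\subsection{The estimator}
Let $\hat\sigma_i^2=\sum_j\delta_{ij}x_{ij}^2/\sum_j\delta_{ij}$, and define $\hat\beta_m$ and $\hat H$ with $\hat\sigma$ in place of $\sigma$. Let $\hat N(v)$ be the number of negative eigenvalues of $\hat H(t)$ at $t=1/(v\hat\beta_1^{1/2})$. For $v>1$ we will show that $\hat N(v)$ approximates
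\[
N(v)=\sharp\{(k,m):\kappa_k\beta_m/\beta_1>v\}.
\]
One factor can therefore create several negative eigenvalues. Since the ratios $\beta_m/\beta_1$ can be estimated, the copies can be removed one factor at a time.

Choose tolerances $e_0,e_1,\dots$ that tend to zero, with $e_0\ge n^{-1/100}$ and $e_{k-1}/e_k\to0$ for each $k$. One choice is $e_k=(\log n)^{-1/(k+1)}$. Let $\mathcal V$ be the set of points $1+\epsilon+le_0$, $l=0,1,\dots$, not exceeding $\log n$.

\medskip\noindent\textbf{Algorithm 1.} Start with $k=1$.
\begin{description}
\item[Step 1.] For $v\in\mathcal V$, compute $\hat N_k(v)=\sharp\{(l,m):l<k,\ \hat\kappa_l\hat\beta_m/\hat\beta_1>v-2e_0\}$.
\item[Step 2.] If $\hat N(v)\le\hat N_k(v)$ for all $v\in\mathcal V$, stop and return $\hat r=k-1$.
\item[Step 3.] Otherwise take the largest $v\in\mathcal V$ with $\hat N(v)>\hat N_k(v)$. Set $\hat\kappa_k=v+e_k$, increase $k$ by one, and return to Step 1.
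\end{description}

The algorithm needs $O(e_0^{-1}\log n)$ eigendecompositions. Let $\mathcal O_n$ be the event that at least $nd/C_0$ entries are observed and that each feature is observed at least $n^{2/3}$ times.

\begin{theorem}\label{count}
Consider any independent MAR mechanism. Suppose $\theta_1\le C_0$, and fix $\epsilon\in(0,1/2)$. Outside an event whose probability tends to zero uniformly over mechanisms and parameters, $\mathcal O_n$ implies
\[
\sharp\{k:\kappa_k>1+2\epsilon\}\le\hat r\le r_*,\qquad 0\le\hat\kappa_k-\kappa_k\le2e_k\quad(k\le\hat r).
\]
When $r=0$, the conclusion holds for every sequential MAR mechanism.
\end{theorem}

By uniformity, the theorem remains valid when $\epsilon=\epsilon_n\to0$ slowly enough. Then $\P(\hat r=r_*)\to1$ whenever $\P(\mathcal O_n)\to1$ and the $\kappa_k$ stay away from $1$.

\subsection{Optimality of the threshold}
Let $\P^-$ be the law obtained by deleting factor $r$ and keeping the same mechanism.

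\begin{theorem}\label{lower}
Consider any sequential MAR mechanism. Suppose $\theta_r\le C_0$, with no upper bound on the other strengths. Fix $\epsilon\in(0,1/2)$ and let $\mathcal S_n=\{\theta_r^2\beta_1\le1-\epsilon\}$. For all events $A_n\in\F_n$,
\[
\P^-(A_n)\to0\quad\Longrightarrow\quad\P(A_n\cap\mathcal S_n)\to0.
\]
Moreover, $\langle\hat u,u_r\rangle1_{\mathcal S_n}=O_p(1)$ for every unit vector $\hat u$ computed from the data, whereas $|u_r|\sim\sqrt d$. Both statements remain true if the loadings and scores of the other factors are revealed.
\end{theorem}

\begin{corollary}\label{cor}
Consider a sequential MAR mechanism and $\theta_1\le C_0$. Suppose that, for each $k<r$, an estimator $\tilde r$ exceeds $k$ with vanishing probability in the model containing only the first $k$ factors. Then, in the full model, $\tilde r\wedge r\le\sharp\{k:\kappa_k^2>1-\epsilon\}$ with probability tending to one, for every $\epsilon\in(0,1/2)$.
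\end{corollary}

Thus an estimator that avoids false factors cannot count beyond the threshold reached by Algorithm~1, even if it knows the mechanism, the noise levels and the strengths.

\section{Conclusion and discussion}\label{disc}
For weak factors and independent samples, $\theta_k^2\|B\|/n=1$ is the boundary of identifiability under every MAR mechanism, and one estimator attains it for all of them. The lower bound also limits adaptive designs. With unit noise and a budget of $m$ entries, $\|B\|\le\sqrt m$, and a fully observed block gives equality. Choosing entries sequentially therefore cannot lower the detection threshold.

Several questions remain. Theorems~\ref{noise} and \ref{lower} allow dependence on earlier samples and pervasive factors, but Theorem~\ref{count} does not. A mechanism with access to earlier samples can learn a loading vector and sample against it, and we do not know whether the threshold is always attainable in that case. The proofs also use Gaussian noise and generic loadings. Finally, the results are asymptotic. The tolerances were chosen for the proof, and we have not studied finite-sample tuning.

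\appendix
\bigskip\noindent{\bf\LARGE Appendix}

\section{Proof of Main Results}

Let $\G_j$ be generated by $U$ and by the scores, masks and observed noise entries of the first $j$ samples. For symmetric $A$, put
\[
Q_j(A)=\zeta_j^\top A\zeta_j-\tr(AD_j).
\]
Lemma~\ref{mar} shows that $Q_j(A)$ is centered and concentrated for predictable $A$. Lemma~\ref{smooth} shows that the law of the mask depends smoothly on $\mu_j$.

\begin{proof}[Proof of Proposition~\ref{prop}]
Let $W$ be the first $k$ rows of $Y$, let $A$ be the remaining rows, and let $J$ be the set of complete samples. Given $W$, the matrix $A$ is standard Gaussian on the columns in $J$ and zero elsewhere. Since $\sharp J/n\to1/9$, we have $\|A^\top A/n\|\to4/9$.

A number $\lambda>\|A^\top A/n\|$ is an eigenvalue of $Y^\top Y/n$ exactly when $1$ is an eigenvalue of $W(\lambda-A^\top A/n)^{-1}W^\top/n$, with the same multiplicity. By rotation invariance on $\mathbb R^J$ and the law of large numbers, this matrix converges for $\lambda>4/9$ to $F_q(\lambda)I_k$, where
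\[
F_q(\lambda)=\frac{1-q}{\lambda}+q\int\frac{\rho(dx)}{\lambda-x},\qquad q=\E[x_{1j}^2\,1_{j\in J}]>\frac19.
\]
Here $\rho$ is the Marchenko--Pastur limit of the $J\times J$ block of $A^\top A/n$. The same calculation applies to $Y^*$ with $q=1/9$. The integral exceeds $1/\lambda$. Hence $F_q(1)>1$, and $F_q(\lambda)$ is strictly increasing in $q$ and strictly decreasing to zero in $\lambda$. The root of $F_q(\lambda)=1$ is the limit of the top $k$ eigenvalues, and it increases strictly with $q$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{noise}]
Let $B_j=(b_1,\dots,b_j)$, and let $H_j^0$ be $H^0(t)$ built from the first $j$ samples with $s=t^2/n$. Its Schur complement on the first $d$ coordinates is
\[
S_j=I+\sum_{l\le j}\Big(sD_l-\frac{s\,\zeta_l\zeta_l^\top}{1+s\tr D_l}\Big).
\]
Put $G_j=S_j^{-1}$, $g_j=((G_j)_{ii}-1)_{i\le d}$ and $\tau_0=n\wedge\min\{j:s\|B_j\|>1-\epsilon\}$. We prove that, for constants $K,K'$, w.o.p.
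\begin{equation}\label{claim}
S_j\succeq K^{-1}I\quad\text{and}\quad|g_j|\le K'\qquad\text{for all }j\le\tau_0.
\end{equation}
Positivity of $S_j$ gives $s\|(\zeta_1,\dots,\zeta_j)\|^2\le(1+sd)(1+sn)$. The block triangular factorization of $H_j^0$ then gives $H_j^0\succeq cI$ for $j\le\tau_0$, which implies the theorem.

Set $C_1=2C_0/\epsilon$ and $C_2=6C_1C_0^2$. A constant $M=M(\epsilon,C_0)$ will be fixed in Step 4. Choose $\omega_0\in(0,1/2]$ with $\omega_0^2M\le C_1$ and $2C_2\omega_0\le1$, and put
\[
\omega_j=\omega_0(1-2C_2s)^j,\qquad R_j=(S_j-\omega_jI)^{-1},\qquad\Phi_j=\tr R_j^4.
\]
For large $n$, all $\omega_j\ge K^{-1}:=\omega_0e^{-4C_2C_0^2}$. Call $j$ \emph{good} if $S_j\succ\omega_jI$, $\Phi_j\le Mn$ and $|g_j|\le n^{1/8}$. Let $\tau$ be the smaller of $\tau_0$ and the first index that is not good. We show that w.o.p.\ $\tau$ is good, so that $\tau=\tau_0$.

All estimates below hold w.o.p.\ simultaneously for $j\le\tau$. Predictable matrices are set to zero after $\tau$. Without a subscript, $S,G,g,T,R,\omega,\Phi$ refer to index $j-1$, and $b,D,\zeta,Q$ refer to index $j$. In particular $\|G\|\le K$. The constants $C$ may depend on $K$.

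\emph{Step 1: adding one sample.} Put $\tilde G=(S+sD)^{-1}$, $w=G\zeta$ and $\xi_j=sQ(G)$. Since $\|\tilde G-G\|\le C/n$,
\begin{equation}\label{Delta}
\Delta:=s(\zeta^\top\tilde G\zeta-\tr D)=\xi_j+s\,b^\top g+O(n^{-1}).
\end{equation}
Here $\xi_j=\tO(n^{-1/2})$ and $|s\,b^\top g|\le Cn^{-1/2}|g|$, so $\Delta=o(1)$. The Sherman--Morrison formula shows that $S_j\succ0$ and $G_j=\tilde G+s(1-\Delta)^{-1}\tilde G\zeta\zeta^\top\tilde G$. Expanding $\tilde G$ and using $|\zeta|^2\le Cn$, we obtain
\begin{equation}\label{step}
G_j=G+\frac{s}{1-\Delta}ww^\top-sGDG+\mathcal R,\qquad\|\mathcal R\|_*\le C/n.
\end{equation}

\emph{Step 2: the diagonal.} Let $\nu_j$ be the diagonal of $sG(\zeta\zeta^\top-D)G$, viewed as a vector, and let $W_j=\sum_{l\le j}\nu_l$. Lemma~\ref{mar}(c) gives $|w\circ w|\le C\sqrt n$, and hence $|\nu_j|\le Cn^{-1/2}$. Also,
\[
|W_j|^2=\sum_{l\le j}|\nu_l|^2+2s\sum_{l\le j}Q_l\big(G_{l-1}\diag(W_{l-1})G_{l-1}\big).
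\]
Up to the first time that $|W_j|>n^{1/8}$, the last term is $\tO(n^{-3/8})$ by Lemma~\ref{mar}(a). That time therefore does not occur, and $|W_j|\le C$. By \eqref{Delta} and \eqref{step},
\[
|g_j-g_{j-1}-\nu_j|\le Cn^{-1/2}|\xi_j|+Cn^{-1}(1+|g_{j-1}|).
\]
Lemma~\ref{mar}(b) gives $\sum_j|\xi_j|\le C\sqrt n$. Gronwall's inequality now yields $|g_j|\le K'$ for $j\le\tau$. Consequently $\Delta=\tO(n^{-1/2})$.

\emph{Step 3: a bound on $\tr G^2$ that does not involve $K$.} Let $T_j=G_j\circ G_j$. For $a,a'\in\{\pm1\}^d$ with diagonal matrices $A,A'$, we have $a^\top T_ja'=\tr(AG_jA'G_j)$. By Step 2, $G_j-G$ equals $sww^\top-sGDG$ up to an error of nuclear norm $\tO(n^{-1/2})$. Uniformly in $a,a'$, it follows that
\[
a^\top(T_j-T)a'=sQ\big(G(AGA'+A'GA)G\big)+s^2(w^\top Aw)(w^\top A'w)+\tO(n^{-1/2}).
\]
Moreover $w^\top Aw=a^\top Tb+Q(GAG)$, and both $w^\top Aw$ and $a^\top Tb$ are $O(n)$. Apply Lemma~\ref{mar}(b) with a union bound over the $4^d$ pairs $(a,a')$. In the norm $\|X\|_\square=\max_{a,a'\in[-1,1]^d}|a^\top Xa'|$, this gives
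\[
\Big\|T_j-I-s^2\sum_{l\le j}T_{l-1}b_lb_l^\top T_{l-1}\Big\|_\square=\tO(\sqrt n).
\]
For $j<\tau$, the matrix $\bar T_j=(I-s^2B_jB_j^\top)^{-1}$ has norm at most $1/\epsilon$. By Sherman--Morrison it satisfies the same recursion, with total error $O(1)$. Since $b\in[0,1]^d$,
\[
s^2\|Tbb^\top T-\bar Tbb^\top\bar T\|_\square\le Cn^{-1}\|T-\bar T\|_\square.
\]
Gronwall's inequality gives $\|T_j-\bar T_j\|_\square=\tO(\sqrt n)$. Thus
\begin{equation}\label{trG}
\tr G_j^2=\one^\top T_j\one\le d/\epsilon+o(n)\le C_1n\qquad(j<\tau).
\end{equation}

\emph{Step 4: the barrier.} In this step, $C'$ depends only on $\epsilon$ and $C_0$. Split the eigenvalues of $S$ at $2\omega$. Then \eqref{trG} gives
\[
\tr R^2\le4\tr G^2+\omega^2\Phi\le5C_1n.
\]
Since $0\preceq R-G=\omega RG\preceq\omega R^2$,
\[
s(\zeta^\top R\zeta-\tr D)=sQ(R)+s\tr((R-G)D)+s\,b^\top g\le5C_1t^2\omega+o(1)\le C_2\omega.
\]
Define
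\[
\alpha=s(1+2C_2\omega),\qquad R_+=R+\alpha R\zeta\zeta^\top R,\qquad E=s(D+2C_2\omega I).
\]
Then $\alpha\le2s$ and $\alpha D\preceq E\preceq2sI$. By Sherman--Morrison,
\[
S_j-\omega_jI\succeq R_+^{-1}+E\succ0.
\]

Put $p_k=\zeta^\top R^k\zeta$. As $\|R^2\|_F\le\sqrt{Mn}$, we have $p_2\le6C_1n$. Hence $\|R_+-R\|_*=\alpha p_2\le C'$. Using $p_3^2\le p_2p_4$,
\begin{align*}
\tr R_+^4&=\Phi+4\alpha p_5+\alpha^2(4p_2p_4+2p_3^2)+4\alpha^3p_2^2p_3+\alpha^4p_2^4\\
&\le\Phi+4\alpha p_5+C'(1+sp_4).
\end{align*}
Taylor's formula for $x\mapsto\tr(R_+^{-1}+xE)^{-4}$ gives
\[
\Phi_j\le\tr R_+^4-4\tr(R_+^5E)+10\|E\|^2\tr R_+^6.
\]
The last term is $O(n^{-1/2})$. Replacing $R_+^5$ by $R^5$ in the middle term costs at most $20\|E\|\|R_+-R\|_*\|R_+\|^4\le C's(1+\Phi)$. Finally, $E\succeq\alpha D$ gives $\alpha p_5-\tr(R^5E)\le\alpha Q(R^5)$, and $p_4\le\Phi+Q(R^4)$. Altogether,
\[
\Phi_j\le(1+C'/n)\Phi_{j-1}+C'+4\alpha Q(R^5)+C'sQ(R^4).
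\]
Both $\|R^4\|_F$ and $\|R^5\|_F$ are $O(n^{5/4})$. By Lemma~\ref{mar}(a), the partial sums of the last two terms are $\tO(n^{3/4})$. Since $\Phi_0\le16d$, Gronwall's inequality gives $\Phi_j\le Mn$ with $M=(16C_0+C'+1)e^{C'}$. This constant does not depend on $\omega_0$ or $K$, as required. Hence $\tau$ is good, and \eqref{claim} follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{count}]
On $\mathcal O_n$ we have $\beta_1\ge c$.

\emph{Step 1: a low-rank form of the signal.} Let $\bar C=n^{-2}\sum_j\E_0[b_jb_j^\top]$, where $\E_0$ refers to the model with no factors. Let $(\bar\beta_m^2,\phi_m)$ be its ordered orthonormal eigenpairs. Put $\eta=n^{-1/50}$ and $L=\sharp\{m:\bar\beta_m>\eta\}$. The entries of $\bar C$ lie in $[0,1/n]$. Hence $L\le C\eta^{-2}$, and $|\phi_m|_\infty\le Cn^{-1/2}\eta^{-2}$ for $m\le L$. For $k\le r$ and $m\le L$, define
\[
a_{km}=u_k\circ\phi_m\in\mathbb R^d,\qquad c_{km}=\big(f_{kj}\,b_j^\top\phi_m/n\big)_{j\le n}\in\mathbb R^n.
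\]
Each of the following quantities has $L^2$ norm at most $Cn^{-1/2}\eta^{-2}$:
\begin{equation}\label{four}
\begin{gathered}
\|BB^\top/n^2-\bar C\|_F,\qquad\langle c_{km},c_{lm'}\rangle-\bar\beta_m^21_{k=l,m=m'},\\
\langle a_{km},a_{lm'}\rangle-1_{k=l,m=m'},\qquad n^{-1/2}\sum_j\big|\E[c_{km}(j)\zeta_j\mid U]\big|.
\end{gathered}
\end{equation}
For the first two, the samples are independent given $U$, so the conditional fluctuations are $O(n^{-1/2})$. The conditional biases are $O(n^{-1/2})$ in $L^2$ by the first bound of Lemma~\ref{smooth}(c), applied to $\psi=b_{ij}b_{i'j}$ and to $\psi=(b_j^\top\phi_m)(b_j^\top\phi_{m'})/d$. The third quantity is centered with variance at most $2|\phi_m|_\infty^2$. For the fourth, apply Lemma~\ref{smooth}(a) and the second bound in (c) to $\psi=b_j^\top\phi_m/\sqrt d$.

By Chebyshev's inequality and a union bound over $O(L^2)$ quantities, all of \eqref{four} are at most $n^{-1/3}$ in absolute value with probability tending to one. We work on this event, which does not depend on $t$.

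Let $\Pi=\sum_{m\le L}\phi_m\phi_m^\top$. Then $\|(I-\Pi)B/n\|\le2\eta$. The signal part of $\sqrt sY$ is $t\sum_k\theta_k\diag(u_k)(B/n)\diag(f_{k\cdot})$, and the entries of $u_k$ and $f_{k\cdot}$ are $O(\sqrt{\log n})$ with probability tending to one. Therefore
\begin{equation}\label{lowrank}
\|H(t)-H^0(t)+VJV^\top\|\le C\eta\log n.
\end{equation}
Here $V$ has columns $(a_{km},0)$ and $(0,c_{km})$. The symmetric matrix $J$ has entry $t\theta_k$ between the two columns indexed by $(k,m)$, and is zero otherwise.

\emph{Step 2: the inverse on the signal space.} Fix a bounded $t$ and work on $\{t^2\beta_1\le1-\epsilon\}$. Let $\chi=(a,c)$ be a column of $V$ or a sum of two columns, so that $|\chi|\le C$. Put $\chi_j=(a,c_1,\dots,c_j)$ and $F_j=\chi_j^\top(H_j^0)^{-1}\chi_j$. Let $h_j$ be the first $d$ coordinates of $(H_j^0)^{-1}\chi_j$. By \eqref{claim}, $|h_j|\le C$.

To pass from $j-1$ to $j$, first add $sD$ to the upper left block and then add the new row and column. With $h=h_{j-1}$ and $\tilde h=h-s\tilde GDh$, this gives
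\[
F_j=F_{j-1}-s\,h^\top D\tilde h+\frac{(c_j+\sqrt s\,\zeta^\top\tilde h)^2}{1-\Delta}.
\]
Now $c_j$, $\sqrt s\,\zeta^\top h$ and $\Delta$ are $\tO(n^{-1/2})$, and $|\tilde h-h|\le C/n$. Thus
\[
F_j-F_{j-1}=c_j^2+2\sqrt s\,c_j\zeta^\top h+sQ(hh^\top)+\tO(n^{-3/2}).
\]
Insert the predictable cutoff that $H_{j-1}^0\succ0$ and $|h|\le\log n$. By Burkholder's inequality, the martingale parts of the two middle terms sum to $\tO(n^{-1/2})$. Their compensator is $2\sqrt s\sum_j\E[c_j\zeta_j\mid U]^\top h_{j-1}$, which is $O(n^{-1/3})$ by \eqref{four}. Since $F_0=|a|^2$, we get $F_n=|\chi|^2+O(n^{-1/3})$.

Let $\Gamma=V^\top H^0(t)^{-1}V$. Let $\Gamma_0$ be diagonal, with entry $1$ for $(a_{km},0)$ and $\bar\beta_m^2$ for $(0,c_{km})$. Polarization and \eqref{four} give
\begin{equation}\label{gram}
\|\Gamma-\Gamma_0\|\le CLn^{-1/3}\le n^{-1/4}.
\end{equation}
Apart from the events that do not involve $t$, these estimates hold w.o.p. They therefore hold simultaneously for all bounded $t\in n^{-1}\mathbb N$ with $t^2\beta_1\le1-\epsilon$.

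\emph{Step 3: counting negative eigenvalues.} Lemma~\ref{mar}(a) gives $\sum_j\delta_{ij}(z_{ij}^2-1)=\tO(\sqrt n)$, and $\max_{i,j}|\mu_{ij}|=\tO(n^{-1/2})$. On $\mathcal O_n$, therefore, $\max_i|\hat\sigma_i^2/\sigma_i^2-1|\le n^{-1/7}$. Also $\|Y\|\le\|Y^0\|+\|(\mu_1,\dots,\mu_n)\|_F\le C\sqrt n$.

For $v\in\mathcal V$, let $t$ be the largest multiple of $1/n$ not exceeding $1/(v\sqrt{\beta_1})$. Then $t^2\beta_1\le1-\epsilon$, and the matrix defining $\hat N(v)$ is within $O(n^{-1/7})$ of $H(t)$. By \eqref{lowrank} it equals $H^0(t)-VJV^\top+E$ with $\|E\|\le C\eta\log n$. By Theorem~\ref{noise} and Sylvester's law of inertia, $\hat N(v)$ is the number of eigenvalues exceeding $1$ of
\[
H^0(t)^{-1/2}(VJV^\top-E)H^0(t)^{-1/2}.
\]
Without $E$, the nonzero eigenvalues are those of $\Gamma^{1/2}J\Gamma^{1/2}$. By \eqref{gram}, $\|\Gamma^{1/2}-\Gamma_0^{1/2}\|\le n^{-1/8}$. The eigenvalues of $\Gamma_0^{1/2}J\Gamma_0^{1/2}$ are $\pm t\theta_k\bar\beta_m$ for $m\le L$. Moreover $|\bar\beta_m-\beta_m|\le n^{-1/6}$, and $\beta_m\le2\eta$ for $m>L$. Since $\eta\log^2n=o(e_0)$, Weyl's inequality yields
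\begin{equation}\label{sand}
N(v+e_0)\le\hat N(v)\le N(v-e_0)\qquad(v\in\mathcal V).
\end{equation}
When $r=0$, Steps 1 and 2 are not needed, so \eqref{sand} holds for sequential MAR.

\emph{Step 4: removing the copies.} Set $\kappa_{r+1}=0$, and let $N_k(v)$ count the pairs in $N(v)$ whose first index is less than $k$. Suppose inductively that $0\le\hat\kappa_l-\kappa_l\le2e_l$ for $l<k$. Since $\hat\beta_m/\hat\beta_1-\beta_m/\beta_1=O(n^{-1/7})$ uniformly in $m$,
\[
N_k(v-e_0)\le\hat N_k(v)\le N_k(v-5e_{k-1}).
\]
If $v\ge\kappa_k+e_0$, then $\hat N(v)\le N(v-e_0)=N_k(v-e_0)\le\hat N_k(v)$. Any selected $v$ is thus below $\kappa_k+e_0$. This forces $\kappa_k>1$ and $\hat\kappa_k\le\kappa_k+2e_k$.

Suppose that $\kappa_k\ge1+\epsilon+e_k$. We have $N(1)\le C$, because $\sum_m\beta_m^2\le C_0$ and $\beta_1\ge c$. Since $e_{k-1}=o(e_k)$, some grid point $v\in[\kappa_k-e_k,\kappa_k-e_0)$ satisfies $N_k(v-5e_{k-1})=N_k(v+e_0)$. At this point,
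\[
\hat N(v)\ge N(v+e_0)\ge N_k(v+e_0)+1>\hat N_k(v).
\]
So the algorithm continues, and $\hat\kappa_k\ge\kappa_k$. If instead $\kappa_k<1+\epsilon+e_k$ and the algorithm continues, then $\hat\kappa_k\ge1+\epsilon+e_k>\kappa_k$. This completes the induction and proves the theorem.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{lower}]
Place the loadings and scores of the first $r-1$ factors in $\F_0$, and subtract their contribution from the data. The mechanism remains sequential MAR, so we may take $r=1$. Write $u=u_1$, $f_j=f_{1j}$, $s=\theta_1^2/n$ and $a=u\circ u-\one$. Define $H_j,S_j,G_j,g_j,\xi_j,\Delta,\tau_0$ as in the proof of Theorem~\ref{noise}, with $y_j$ in place of $\zeta_j$. Under $\P^-$ the two sets of definitions agree.

Call step $j$ \emph{regular} if $|y_j|^2\le4d$ and $|\xi_j|\le1/4$. Call $j$ \emph{admissible} if step $j$ is regular, $S_j\succeq K^{-1}I$ and $|g_j|\le K'$. Let $\tau$ be the smaller of $\tau_0$ and the first inadmissible index. By \eqref{claim}, $\tau$ is admissible w.o.p.\ under $\P^-$. For $j\le\tau$, under $\P$,
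\begin{equation}\label{xi}
\xi_j=sQ(G)+2s(D\mu_j)^\top G\zeta+s(D\mu_j)^\top GD\mu_j.
\end{equation}
All moments of $|\mu_j|$ are bounded. Hence each step $j\le\tau$ is regular w.o.p.\ under $\P$ as well. At a regular step, \eqref{Delta} gives $|\Delta|\le1/2$, so $H_j\succ0$.

\emph{Step 1: a reference law.} Under $\mathbb Q_j$, draw the observations up to time $l=j\wedge\tau$ from $\P^-$. Given these, draw $(u,f_1,\dots,f_l)$ from $\mathcal N(0,H_l^{-1})$. If step $l$ is irregular, use $\mathcal N(0,H_{l-1}^{-1})\otimes\mathcal N(0,1)$ instead. Let $\K_j$ be the relative entropy of the $\P$-law of these variables with respect to $\mathbb Q_j$. Then $\K_0=0$. We show that $\K_n\le C$.

The factors $\pi_j$ cancel from the likelihood ratio because they depend only on observed values. Relative to $\P^-$ times the prior, the joint density under $\P$ is therefore
\[
\exp\sum_{k\le l}\Big(\sqrt sf_k\,u^\top y_k-\frac s2f_k^2\,u^\top D_ku\Big).
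\]
If step $l$ is regular, dividing by the density of $\mathbb Q_j$ gives
\[
\log\frac{d\P}{d\mathbb Q_j}=-\frac12\log\det H_l+\frac s2\sum_{k\le l}\tr D_k-\frac s2\sum_{k\le l}(f_k^2-1)\,b_k^\top a.
\]
At a regular step $j$, the increment of $\log\det H_j$ is $\log\det(I+sGD)+\log(1-\Delta)$. The first term equals $s\tr D+s\,b^\top g+O(n^{-1})$. By \eqref{Delta} and $|g|\le K'$, the increment of the log density is
\[
\frac12\xi_j-\frac s2(f_j^2-1)\,b^\top a+O(\xi_j^2+n^{-1}).
\]
At an irregular step, the increment is the $j$th summand of the exponent above. It and the two leading terms just displayed have polynomially bounded second moments. Irregular steps thus contribute $O(n^{-2})$.

Write $\tE X=\E[X1_{j\le\tau}]$. Equation \eqref{xi} gives $\tE\xi_j^2\le C/n$. Hence
\begin{equation}\label{Kstep}
\K_j-\K_{j-1}\le\frac12\tE\xi_j-\frac s2\tE\big[(f_j^2-1)\,b^\top a\big]+\frac Cn.
\end{equation}

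On $\{j\le\tau\}$, the reference law of $u$ given $\F_{j-1}$ is $\mathcal N(0,G)$. By the chain rule for relative entropy and Lemma~\ref{gauss}(b), we can couple $u=u'+h$ so that $u'\sim\mathcal N(0,G)$ given $\F_{j-1}$ and
\begin{equation}\label{couple}
\tE|h|^2\le2K\K_{j-1}.
\end{equation}
Let $p_i(\mu)$ be the conditional mean of $b_{ij}$ given $\F_{j-1}$ and $\mu_j=\mu$. Lemma~\ref{smooth} applies to $p_i$. Below, $\E_f$ averages over an independent $f\sim\mathcal N(0,1)$.

\emph{Step 2: the first term of \eqref{Kstep}.} Let $G^{(i)}$ be column $i$ of $G$. By \eqref{xi} and Lemmas~\ref{mar}(a) and \ref{smooth}(a),
\[
\tE\xi_j=2s\sum_i\tE[u_i\ell_i(u)]+O(n^{-1}),\qquad\ell_i(u)=\sqrt s\,\E_f\big[f\,\langle G^{(i)},\nabla p_i(\sqrt sfu)\rangle\big].
\]
The function $\ell_i$ is odd and $Cs$-Lipschitz. The Poincar\'e inequality for $u'$ and \eqref{couple} give $\tE\ell_i(u)^2\le Cs^2(1+\K_{j-1})$. Since $\E u_i^2=1$, the Cauchy--Schwarz inequality gives $|\tE\xi_j|\le C(1+\K_{j-1})/n$.

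\emph{Step 3: the second term of \eqref{Kstep}.} We have $\tE[(f_j^2-1)b^\top a]=\tE[a^\top q(u)]$, where
\[
q_i(u)=\E_f\big[(f^2-1)\,p_i(\sqrt sfu)\big].
\]
Each $q_i$ is even, with $q_i(0)=0$, $|q_i|\le2$ and $\|\nabla^2q_i\|_F\le Cs$. Put $\bar q=\E[q(u')\mid\F_{j-1}]$. Lemma~\ref{smooth}(b) gives $|\bar q_i|\le Cs\|G\|_F\le Cn^{-1/2}$, so $|\bar q|\le C$.

The gradient $\nabla q_i$ is odd. Two applications of the Poincar\'e inequality therefore give $\tE|\nabla q_i(u')|^2\le Cs^2$ and $\tE(q_i(u')-\bar q_i)^2\le Cs^2$. By Taylor's formula,
\[
|q(u)-\bar q|\le|q(u')-\bar q|+\|\nabla q(u')\|_F|h|+Cs\sqrt d\,|h|^2.
\]
By \eqref{couple}, the $\tE$-mean of the right side is at most $Cn^{-1/2}(1+\K_{j-1})$. Since $|a|\le C\sqrt n$ w.o.p.\ and the $q_i$ are bounded, we obtain $\tE|a^\top(q(u)-\bar q)|\le C(1+\K_{j-1})$. Finally,
\[
|\tE[a^\top\bar q]|=\Big|\tE\Big[\bar q^\top g+2\sum_i\bar q_iu_i'h_i+\sum_i\bar q_ih_i^2\Big]\Big|\le C(1+\K_{j-1}),
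\]
by $|g|\le K'$, $|\bar q|\le C$ and \eqref{couple}.

\emph{Step 4: conclusion.} We have shown that $\K_j-\K_{j-1}\le C(1+\K_{j-1})/n$, so $\K_n\le C$. For $A\in\F_\tau$, the data processing inequality gives
\[
\P(A)\le\frac{C+\log2}{\log(1/\P^-(A))}.
\]
Apply this to $\{\tau\text{ is inadmissible}\}$ and to $A_n\cap\{\tau=n\}$. Both have vanishing $\P$-probability. On $\mathcal S_n$, an admissible $\tau$ equals $\tau_0=n$. This proves the first assertion.

On $\{\tau=n\text{ is admissible}\}$, couple $u$ with $\mathcal N(0,G_n)$ as in \eqref{couple}. The expectation of $\langle\hat u,u\rangle^2$ on this event is at most $2K+4K\K_n$. This proves the second assertion.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
Fix $k<r$. The event $\{\tilde r>k,\ \theta_{k+1}^2\beta_1\le1-\epsilon\}$ has vanishing probability in the model with $k$ factors. On this event, $\theta_l^2\beta_1\le1-\epsilon$ for every $l>k$. Add factors $k+1,\dots,r$ in turn, applying Theorem~\ref{lower} each time. Then take a union bound over $k$.
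\end{proof}

\section{Technical lemmas}

\begin{lemma}\label{mar}
Consider a sequential MAR mechanism and symmetric $\G_{j-1}$-measurable matrices $A_j$.
\begin{itemize}
\item[(a)] Given $\G_{j-1}$, the variable $Q_j(A_j)$ has mean zero and $L^p$ norm at most $C_p\|A_j\|_F$. If all $\|A_j\|_F\le a$, then $Q_j(A_j)=\tO(a)$ and $\max_j|\sum_{l\le j}Q_l(A_l)|=\tO(a\sqrt n)$.
\item[(b)] If all $\|A_j\|\le K$, then for each $C'$ there is $C$ such that $\P(\sum_j|Q_j(A_j)|>Cn^{3/2})\le e^{-C'n}$.
\item[(c)] If all $\|A_j\|\le K$, then w.o.p.\ $|\zeta_j|^2\le Cn$ and $|A_j\zeta_j|_4^2\le C\sqrt n$.
\end{itemize}
\end{lemma}

\begin{proof}
Given $\G_{j-1}$ and the scores of sample $j$, the joint density of $(z_j,\delta_j)$ at $(z,a)$ is the standard Gaussian density times a function of $(a,a\circ z)$. Given $\G_j$, the unobserved coordinates of $z_j$ are therefore still independent and standard normal. With $\tilde z_i=z_{ij}/\sigma_i$, it follows that
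\begin{equation}\label{proj}
\zeta_j=\E[\tilde z\mid\G_j],\qquad Q_j(A_j)=\E\big[\tilde z^\top A_j\tilde z-\tr(A_j\diag(\sigma^{-2}))\mid\G_j\big].
\end{equation}
The vector $\tilde z$ is Gaussian, independent of $\G_{j-1}$, with covariance at most $I$. By Jensen's inequality, $\zeta_j$ and $Q_j$ inherit the bounds on convex functions of $\tilde z$ and of its centered quadratic forms. This gives the conditional moments in (a). The rest of (a) follows from the Burkholder and Markov inequalities.

In the same way, $\E[e^{\lambda|Q_j(A_j)|}\mid\G_{j-1}]\le2e^{C\lambda^2n}$ for $0\le\lambda\le c/K$. Taking $\lambda=n^{-1/2}$ and multiplying over $j$ proves (b). For (c), use $|\zeta_j|\le|z_j|$ and
\[
\E\,e^{|A_j\zeta_j|_4}\le\E\,e^{|A_j\tilde z|_4}\le e^{K(3d)^{1/4}+K^2/2},
\]
where the last step is Gaussian concentration.
\end{proof}

\begin{lemma}\label{smooth}
Fix $j$ and the past. Let $\psi$ be a function of $\delta_j$ with $|\psi|\le1$, and let $\Psi(\mu)$ be its mean when $\mu_j=\mu$.
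\begin{itemize}
\item[(a)] We have $\nabla\Psi(\mu)=\E[\psi\,\zeta_j\mid\mu_j=\mu]$, $|\nabla\Psi|\le1$ and $\|\nabla^2\Psi\|_F\le\sqrt2$.
\item[(b)] If a smooth function $q$ satisfies $\|\nabla^2q\|_F\le a$ everywhere and $X\sim\mathcal N(0,\Sigma)$, then $|\E q(X)-q(0)|\le a\|\Sigma\|_F/2$.
\item[(c)] Suppose that the mechanism is independent MAR and $\theta_1\le C_0$. Write $f$ for the score vector of sample $j$. Then
\[
\E\big[(\Psi(\mu_j)-\Psi(0))^2\mid f\big]\le\frac{C(1+|f|^4)}n,\qquad\E\big|\E[f_k\nabla\Psi(\mu_j)\mid U]\big|^2\le\frac Cn.
\]
\end{itemize}
\end{lemma}

\begin{proof}
Differentiating the Gaussian density gives $\nabla\Psi=\E[\psi\tilde z]$ and $\nabla^2\Psi=\E[\psi(\tilde z\tilde z^\top-\diag(\sigma^{-2}))]$. Part (a) follows from \eqref{proj} and the Cauchy--Schwarz inequality. Part (b) follows from
\[
\E q(X)-q(0)=\frac12\int_0^1\E\tr\big(\Sigma\,\nabla^2q(\sqrt xX)\big)\,dx.
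\]
Given $f$, the vector $\mu_j$ is $\mathcal N(0,\varsigma^2I)$ with $\varsigma^2=\sum_k\theta_k^2f_k^2/n$. The Poincar\'e inequality bounds the conditional variance of $\Psi(\mu_j)$ by $\varsigma^2$, and (b) bounds its bias by $\varsigma^2\sqrt d$. This proves the first bound in (c). For the second, $\E[\nabla\Psi(\mu_j)\mid f]$ is even in $f$, so we may subtract it without changing $\E[f_k\nabla\Psi(\mu_j)\mid U]$. The remainder has conditional second moment at most $2\varsigma^2$, by (a) and the Poincar\'e inequality. Jensen's inequality completes the proof.
\end{proof}

\begin{lemma}[Standard Gaussian inequalities]\label{gauss}
Let $X\sim\mathcal N(0,\Sigma)$ with $\Sigma\succ0$.
\begin{itemize}
\item[(a)] (Poincar\'e inequality.) For smooth $F$, $\mathrm{Var}\,F(X)\le\|\Sigma\|\,\E|\nabla F(X)|^2$.
\item[(b)] \citep{tal} For every law $\nu$, there is a coupling of $X$ with $X'\sim\nu$ such that $\E|X-X'|^2\le2\|\Sigma\|\,\mathrm{KL}(\nu\,\|\,\mathcal N(0,\Sigma))$.
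\end{itemize}
\end{lemma}

\end{document}
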